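# The Communication Cost of Distributed Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features let each machine in divide-and-conquer kernel regression send a short vector in place of its data. We determine, up to a factor $\log^2N$, how many bits any method must send to keep the optimal rate $N^{-2r/(2r+\gamma)}$. The setting has $N$ samples on $m\lesssim N^{(2r+\gamma-1)/(2r+\gamma)}/\log N$ machines, an unknown input distribution, regularity $r\in[1/2,1]$ and capacity $\gamma\in(0,1]$. Shared randomness is free and a broadcast is counted once. For the Gaussian kernel on $[-2,2]^d$ with $d\ge20\log N$, the answer is
$$M_0\Big(m+\min\{d,M_0^{2r}\}^{1-\frac1{2r}}\Big),\qquad M_0=N^{\frac{\gamma}{2r+\gamma}}.$$
The lower bound allows any number of rounds and arbitrary predictors. The upper bound takes two rounds, combines Nyström landmarks with random features, and holds for every normalized kernel with a 1-Lipschitz feature map. The case $m=1$ gives the size of the smallest rate-optimal predictor. We also determine how much public unlabeled data reduce the cost.

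## 1 Introduction

Large scale learning asks how few resources suffice for optimal accuracy. For kernel ridge regression (KRR), divide-and-conquer [2] reduces the work per machine, but each local estimator still contains all the local inputs. Random features [3, 4] and Nyström landmarks [5] give estimators with shorter descriptions.

Li, Liu and Wang [1] showed that divide-and-conquer can be combined with random features at the optimal rate of [6]. Each machine then sends a single weight vector. Their guarantee needs more weights than the effective dimension $M_0$, and the gap is polynomial for smooth targets even with data-dependent features. The Nyström method needs only about $M_0$ landmarks, but each has $d$ coordinates. These results leave open whether either cost is necessary.

We answer this question by counting bits. The optimal cost has two parts. The part $mM_0$ pays for averaging the label noise. The other part, $M_0d^{1-1/(2r)}$ until it saturates at $M_0^{2r}$, arises because smoothness is defined through an input distribution that the receiver does not know. We prove that no representation of the predictor avoids this cost for the Gaussian kernel, and that a combination of landmarks and random features attains it.

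**Table 1:** Total bits at the rate $N^{-2r/(2r+\gamma)}$.

| Method | Bits | Type |
|---|---|---|
| KRR-DC, local estimators sent [7, 8] | $Nd$ | sufficient |
| KRR-Nyström with leverage scores, $m=1$ [5] | $M_0d$ | sufficient |
| KRR-DC-RF [1] | $mN^{\frac{(2r-1)\gamma+1}{2r+\gamma}}$ | sufficient |
| KRR-DC-RF, data-dependent features [1] | $mN^{\frac{2r+\gamma-1}{2r+\gamma}}$ | sufficient |
| Theorems 1 and 2 | $M_0\big(m+\min\{d,M_0^{2r}\}^{1-\frac1{2r}}\big)$ | sufficient and necessary |
| Theorem 3, public unlabeled data | $M_0\big(m+\Delta^{1-\frac1{2r}}\big)$ | sufficient and necessary |

Note: Logarithms are omitted. Earlier methods are charged $\mathcal O(\log N)$ bits per real number and nothing for their random features. Our results assume (2), necessity uses Assumption 5, and $\Delta$ is defined in (3).

**Related works and comparison.** Sharp bit costs are known for Gaussian means [12, 13] and for nonparametric models with a known design [9–11]. They correspond to our first term, and our proof of that term follows Barnes, Han and Özgür [13]. The second term does not occur in those models. Acharya et al. [14] use random projections to learn linear models with nearly dimension-free communication at the rate $N^{-1/2}$.

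Coding under a distortion measure known only to the encoder goes back to [15]. Harbuzova, Ordentlich and Polyanskiy [16] recently showed that, for an isotropic Gaussian weight vector, hiding the input covariance from the decoder costs at most $0.11$ bit per coordinate. Under a regularity assumption the target is aligned with that covariance, and we find that the cost can be a polynomial factor.

Landmarks and random features were compared experimentally under a memory budget in [17], and combined for posterior sampling in [18]. Public inputs are used for distributed kernel regression in [19]. Our proofs borrow the inverse Wishart calculation of [20], a determinantal sampling identity [21], and the rotation argument of Maurey and Pisier [22].

## 2 Distributed Learning with a Bit Budget

### 2.1 Kernel Ridge Regression (KRR)

Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$, where $\mathcal X=[-A,A]^d$ and $2\le A\le N$. Write $\rho_X$ for its marginal and $f_\rho(x)=\mathbb E[y\mid x]$. The excess risk of a function $F$ is $\|F-f_\rho\|_\rho^2$, the squared distance in $L^2(\rho_X)$.

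Let $K$ be a kernel with RKHS $\mathcal H$, and put $K_x=K(x,\cdot)$. For a sample $D_j$ of size $n$, let $\widehat C_j=\frac1n\sum_{x\in D_j}K_x\otimes K_x$. The KRR estimator on $D_j$ is $(\widehat C_j+\lambda)^{-1}\frac1n\sum_{(x,y)\in D_j}yK_x$.

### 2.2 Communication Protocols

Each of $m$ machines holds $N/m$ independent samples from $\rho$. The machines and a center share a random seed. They also share a *public pool* of $\widetilde N$ further independent inputs from $\rho_X$. We take $\widetilde N=0$ in Sections 3.1 and 3.2.

In a *$B$-bit protocol* the machines write $B$ bits in total on a common board. The board, the seed and the pool determine who writes next, and the bit written may also depend on the writer's data. The center then outputs a measurable function $F$ determined by the board, the seed and the pool. We do not require $F\in\mathcal H$.

### 2.3 A Two-Round Protocol with Landmarks and Random Features

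Our random features are independent centered Gaussian fields $G_1,G_2,\dots$ with covariance $K$, generated from the seed. Write $W_l(\sum_i\alpha_iK_{x_i})=\sum_i\alpha_iG_l(x_i)$.

Let $V$ be a subspace of a finite span of kernel sections, with orthonormal basis $v_1,\dots,v_q$, and let $h\in V$. For $k\ge2q+2$, let $\Gamma=(W_l(v_i))\in\mathbb R^{k\times q}$ and define
$$\mathrm{Enc}(h,V,k)=\sum_{l=1}^kw_lG_l,\qquad w=\Gamma(\Gamma^\top\Gamma)^{-1}\big(\langle h,v_i\rangle\big)_{i\le q}.\tag{1}$$
Only $w$ is sent, and each call uses fresh fields. Let $V_j(h,t)$ be the span of $h$ and the eigenvectors of $\widehat C_j$ with eigenvalue at least $t$.

Put $n=\lfloor N/(2m)\rfloor$. Machine $j$ uses a sample $D_j$ of size $n$, and machine 1 also uses a disjoint sample $D_0$ of size $n$.

**Round 1.** Machine 1 computes the pilot estimator
$$f_0=\widehat C_0^{-1}P\,\frac1n\sum_{(x,y)\in D_0}yK_x,$$
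where $P$ is the spectral projection of $\widehat C_0$ on $[\lambda_0,\infty)$. It approximates $f_0$ by a sparse landmark expansion $f_L=\sum_i\alpha_iK_{z_i}$. With $h_0=f_0-f_L$, it broadcasts
$$F_0=f_L+\mathrm{Enc}(h_0,V_0(h_0,\kappa),k_0).$$

**Round 2.** Each machine $j$ runs KRR on $D_j$ with the labels $y-F_0(x)$, obtaining $h_j$. It sends $H_j=\mathrm{Enc}(h_j,V_j(h_j,\lambda),k)$.

The center outputs $F_0+\frac1m\sum_jH_j$, clipped to $[-R,R]$, with $R$ as in Assumption 4 below. Appendix A specifies the parameters, the landmarks and the rounding.

## 3 Main Results

We first give the upper bound, then the matching lower bound, and finally the effect of unlabeled data. All proofs are in the appendix.

**Assumption 1** (Kernel assumption). *$K(x,x)\le1$ and $\|K_x-K_{x'}\|_{\mathcal H}\le\|x-x'\|$ on $\mathcal X$.*

**Assumption 2** (Moment assumption). *$\mathbb E[(y-f_\rho(x))^2\mid x]\le\sigma^2$, where $\sigma>0$.*

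**Definition 1** (Integral operator and effective dimension). *Let $Lg=\int K(\cdot,x)g(x)\,d\rho_X(x)$ on $L^2(\rho_X)$, and let $\mathcal N(t)=\operatorname{Tr}(L(L+t)^{-1})$.*

**Assumption 3** (Capacity assumption). *$\mathcal N(t)\le Q^2t^{-\gamma}$ for all $t>0$, where $\gamma\in(0,1]$ and $Q^2\ge2$.*

**Assumption 4** (Regularity assumption). *$f_\rho=L^rg$ with $\|g\|_\rho\le R$, where $r\in[1/2,1]$ and $R>0$.*

Let $\mathcal P$ be the class of distributions satisfying Assumptions 2–4. Its parameters $r,\gamma,Q,R,\sigma$ are known to the protocol. Unless stated otherwise, constants in $\lesssim$ and the meaning of "large $N$" depend only on these parameters. Put
$$\lambda=N^{-\frac1{2r+\gamma}},\qquad M_0=\lambda^{-\gamma},$$
so that the optimal rate is $\lambda^{2r}=M_0/N$. We consider
$$1\le m\le\frac{N^{\frac{2r+\gamma-1}{2r+\gamma}}}{240\log N}.\tag{2}$$
Up to logarithms, this is the range in which [7, 8] prove that averaging uncompressed estimators is optimal.

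### 3.1 Sufficient Communication

**Theorem 1.** *Under Assumption 1 and (2), for large $N$ and every $d$, the protocol of Section 2.3 uses*
$$B\lesssim M_0\Big(m+\min\{d,M_0^{2r}\}^{1-\frac1{2r}}\Big)\log^2N$$
*bits and satisfies $\sup_{\rho\in\mathcal P}\mathbb E\|F-f_\rho\|_\rho^2\lesssim N^{-\frac{2r}{2r+\gamma}}$.*

For example, take $r=1$, $\gamma=1/2$, $d=N^{1/5}$ and $m=N^{1/10}$. Theorem 1 uses about $N^{3/10}$ bits. The guarantees of [1] use $N^{7/10}$ numbers, and a single Nyström estimator with $M_0$ landmarks contains $N^{2/5}$. Theorem 1 also needs no compatibility assumption on the features.

### 3.2 Necessary Communication

**Assumption 5** (Gaussian kernel). *$K(x,x')=\exp(-\|x-x'\|^2/2)$, and either $d\ge20\log N$ or $A=N$.*

This kernel satisfies Assumption 1. The second condition gives the cube room for many separated points.

**Theorem 2.** *For every $C_0>0$ there is $c>0$ such that the following holds under Assumption 5 and (2), once $N$ is large in terms of $C_0$ and the parameters of $\mathcal P$. Every $B$-bit protocol with $\sup_{\rho\in\mathcal P}\mathbb E\|F-f_\rho\|_\rho^2\le C_0N^{-\frac{2r}{2r+\gamma}}$ has*
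$$B\ge c\,M_0\Big(m+\min\{d,M_0^{2r}\}^{1-\frac1{2r}}\Big).$$
*The constant $c$ does not depend on $N,m,d$ or $A$. The bound persists if the machines hold any amount of private unlabeled data.*

**Corollary 1** (The size of an optimal predictor). *Under Assumption 5 and with a free seed, the number of bits needed to store the output of a centralized learner that attains the optimal rate on $\mathcal P$ is $M_0\min\{d,M_0^{2r}\}^{1-1/(2r)}$, up to constants and a factor $\log^2N$.*

**Remark 1.** When $d\ge M_0^{2r}$, this size is $N^{2r\gamma/(2r+\gamma)}$. It increases with $r$, although $M_0$ decreases. So the fact that the bounds of [1, 4] ask for larger models on smoother problems reflects, in part, a limit on all learners.

### 3.3 Fewer Bits Using Public Unlabeled Data

For a public pool of size $\widetilde N\ge0$, define
$$\Delta=\max\Big\{1,\ \min\Big\{d,\ \Big(\frac{M_0}{(\widetilde N+1)^\gamma}\Big)^{2r}\Big\}\Big\},\qquad\Lambda=M_0\Delta^{1-\frac1{2r}}.\tag{3}$$

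**Theorem 3.** *For every $\widetilde N\ge0$, Theorems 1 and 2 hold under their respective assumptions with $\min\{d,M_0^{2r}\}$ replaced by $\Delta$. The constants do not depend on $\widetilde N$.*

Thus the pool leaves the bounds unchanged until $\widetilde N$ reaches about $N^{1/(2r+\gamma)}d^{-1/(2r\gamma)}$. At $\widetilde N=N^{1/(2r+\gamma)}$ it removes the dependence on $d$ entirely.

## 4 Sketch of Proof

Write $e=F_0-f_0$ and $\theta=f_\rho-f_0$.

**Lemma 1.** *Let $\overline F=F_0+\frac1m\sum_jH_j$, with the $H_j$ not yet rounded. Let $\mathbb E'$ denote expectation conditional on an event that depends only on the inputs and on which all calls to (1) are defined. Then*
$$\begin{aligned}\mathbb E'\|\overline F-f_\rho\|_\rho^2\le{}&3\,\mathbb E'\|e\|_\rho^2&&\text{(Broadcast error)}\\&+3\,\mathbb E'\Big\|\frac1m\sum_{j=1}^mh_j-\theta\Big\|_\rho^2&&\text{(Distributed error)}\\&+\frac3{m^2}\sum_{j=1}^m\mathbb E'\|H_j-h_j\|_\rho^2&&\text{(Random features error).}\end{aligned}$$

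The encoder (1) is unbiased and, given enough local inputs, has squared error about $\|h\|_{\mathcal H}^2k^{-1/\gamma}$. Using $u$ landmarks reduces $\|h_0\|_{\mathcal H}^2$ to about $u^{-(2r-1)/\gamma}$. The two gains multiply, and balancing the costs $ud$ and $k$ gives $\Lambda$. After the broadcast, the residuals are small enough that $M_0$ features per machine suffice.

For the lower bound, the inputs lie on a random circle, shifted by one of $J$ small random offsets. The target is nearly the cosine of the angle. A fixed function reads the angle to precision $J^{-1/(2\gamma)}$ only with probability $e^{-\Omega(J)}$. We place $u$ independent copies far apart. A union bound over the $2^B$ possible outputs then forces $B\gtrsim uJ$, and the dimension permits $J$ of order $d$.

## 5 Conclusion

For the Gaussian kernel and the range (2), we have determined the communication cost of rate-optimal regression up to $\log^2N$, including its dependence on dimension and on public unlabeled data. Our results concern bits and make no claim about running time. Three questions remain: (a) whether one round can attain the same cost, (b) what the cost is beyond the range (2), and (c) how it changes for $r\notin[1/2,1]$.

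# Supplementary Materials

We work with a general $\widetilde N$ and large $N$ throughout. Theorem 3 is proved first, and the other results follow as special cases.

## A Preliminary definitions

Unmarked norms of elements of $\mathcal H$ are RKHS norms. The operator $C=\int K_x\otimes K_x\,d\rho_X$ has the same nonzero eigenvalues as $L$, and $\|f\|_\rho=\|C^{1/2}f\|$. Put $s=r-\frac12$. By Assumption 4, $f_\rho$ has a representative $C^sg'$ with $\|g'\|\le R$. Hence $\|(C+\lambda)^{-s}f_\rho\|\le R$ and $|f_\rho|\le R$. By Assumption 1 the fields $G_l$ have continuous versions, and each $W_l$ extends to an isonormal process on $\mathcal H$.

We use four standard facts.

- **Löwner–Heinz.** If $0\prec S\preceq T$, then $T^{-b}\preceq S^{-b}$ for $b\in[0,1]$.
- **Operator Bernstein** [23, 24]. Let $X_1,\dots,X_n$ be i.i.d. centered self-adjoint operators with $\|X_i\|\le b$ and $\mathbb EX_i^2\preceq T$, where $\|T\|\le b$ and $n\ge60b$. Their average has norm above $1/2$ with probability $\lesssim(1+\operatorname{Tr}T/b)e^{-3n/(28b)}$.
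- **McCarthy** [25]. For positive operators, $\operatorname{Tr}(\sum_iT_i)^\gamma\le\sum_i\operatorname{Tr}T_i^\gamma$.
- **Van Trees** [26, 13]. There is a prior on $[-a,a]^q$ with the following property. In any smooth model whose Fisher information has trace at most $I$, every estimator has Bayes squared error at least $q^2/(I+q\pi^2/a^2)$.

**Parameters.** With $\Delta$ and $\Lambda$ from (3), set
$$\lambda_0=(m/N)^{\frac1{2r+\gamma}},\qquad\mu=\lambda\Delta^{\frac1{2r\gamma}},\qquad\kappa=\max\Big\{\Lambda^{-1/\gamma},\frac{60\log N}n\Big\},$$
$$k_0=\lceil30Q^2(\Lambda+mM_0)\log N\rceil,\qquad k=\lceil30Q^2M_0\rceil.$$
Since $n\ge N/(4m)$, condition (2) gives $\kappa\le\lambda$. We also have $\lambda_0,\mu\in[\lambda,1]$ and
$$\mu^{2s}\Lambda^{-1/\gamma}=\lambda^{2r},\qquad M_0\le\Lambda\le M_0^{2r}\le M_0^2\le N,\qquad mM_0\le N.\tag{4}$$

**Landmarks.** They are chosen by Lemma 4 from a set $Z$ at a level $\nu$.

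- If $\Delta=d$, then $Z$ consists of the inputs of $D_0$, and $\nu=\mu$. Landmarks are sent by their coordinates. In this case $d\le N$.
- If $\Delta<d$, then $Z$ consists of the first $\min\{\widetilde N,N\}$ pool points, and $\nu=\min\{1,120\mu\log N\}$. Landmarks are sent by their indices. In this case $\mu=\max\{\lambda,1/(\widetilde N+1)\}$.

If $\nu=1$, we take $f_L=0$. Otherwise $|Z|\nu\ge60\log N$ in both cases.

**Rounding.** Every real number sent is rounded toward zero to a multiple of $N^{-5}$. The functions $f_L$ and $F_0$ always denote the rounded versions. Messages are padded to a fixed length. A machine sends zeros if a number exceeds $N^5$ in magnitude, if a subspace is too large for (1), or if more than $21Q^2\nu^{-\gamma}$ landmarks are selected.

**Definition 2.** *A sample with empirical covariance $\widehat C$ is regular at level $t\le1$ if*
$$\tfrac12(C+t)\preceq\widehat C+t\preceq2(C+t)\qquad\text{and}\qquad\operatorname{Tr}\big(\widehat C(\widehat C+t)^{-1}\big)\le6Q^2t^{-\gamma}.$$

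**Lemma 2.** *A sample of size $n'\le N$ with $n't\ge60\log N$ is regular at level $t\le1$ with probability at least $1-N^{-3}$.*

*Proof.* Apply operator Bernstein to $(C+t)^{-1/2}(K_x\otimes K_x-C)(C+t)^{-1/2}$, with $b=1/t$ and $T=t^{-1}C(C+t)^{-1}$. The first condition fails with probability $\lesssim N^{-5}$.

When it holds, the trace is at most twice the sample mean of $\langle K_x,(C+t)^{-1}K_x\rangle$. These variables lie in $[0,1/t]$ and have mean $\mathcal N(t)$. By Chernoff's bound, their sample mean exceeds $2\mathcal N(t)+1$ with probability at most $e^{-n't}$. □

Let $\mathcal G$ be the event that $D_0$ is regular at levels $\kappa,\lambda,\lambda_0$, that $Z$ is regular at level $\nu$ if $\nu<1$, and that $D_1,\dots,D_m$ are regular at level $\lambda$. Then $\mathbb P(\mathcal G^c)\lesssim N^{-2}$. From now on $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal G]$. The pool and $D_0,\dots,D_m$ remain independent under this conditioning.

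## B Error decomposition

**Lemma 3** (Unbiased encoding). *For fixed $h\in V$, the function $H=\mathrm{Enc}(h,V,k)$ satisfies*
$$\mathbb EH=h,\qquad\mathbb E\|w\|^2=\frac{\|h\|^2}{k-q-1},\qquad\mathbb E\|H-h\|_\rho^2=\frac{\|h\|^2\operatorname{Tr}(C(I-P_V))}{k-q-1},$$
*where $P_V$ is the projection onto $V$. If $D_j$ is regular at level $t$, $V=V_j(h,t)$ and $k\ge30Q^2t^{-\gamma}$, then $k\ge2q+2$ and*
$$\mathbb E\|H-h\|_\rho^2\le8Q^2\|h\|^2t^{1-\gamma}/k.\tag{5}$$

*Proof.* Split $K_x$ along $V$ and $V^\perp$. Since $\Gamma^\top w$ is the coordinate vector of $h$,
$$H(x)=h(x)+\sum_lw_lW_l\big((I-P_V)K_x\big).$$
The restrictions of the $W_l$ to $V^\perp$ are independent of $\Gamma$. Given $\Gamma$, the last sum is therefore centered with variance $\|w\|^2\|(I-P_V)K_x\|^2$. The matrix $\Gamma$ is standard Gaussian, so $\mathbb E(\Gamma^\top\Gamma)^{-1}=I/(k-q-1)$. This proves the identities.

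A regular sample has at most $12Q^2t^{-\gamma}$ eigenvalues in $[t,\infty)$. Thus $2q+2\le24Q^2t^{-\gamma}+4\le k$. Moreover,
$$I-P_V\preceq2t(\widehat C_j+t)^{-1}\preceq4t(C+t)^{-1}.$$
Hence $\operatorname{Tr}(C(I-P_V))\le4t\mathcal N(t)$, which gives (5). □

In particular, all calls to (1) are defined on $\mathcal G$, since $\kappa^{-\gamma}\le\Lambda$.

**Proof of Lemma 1.** We have
$$\overline F-f_\rho=e+\Big(\frac1m\sum_jh_j-\theta\Big)+\frac1m\sum_j(H_j-h_j).$$
Given the data and Round 1, the functions $H_j-h_j$ are independent, and they are centered by Lemma 3. Their cross terms vanish, and the claim follows from $(a+b+c)^2\le3(a^2+b^2+c^2)$. □

## C Bound Terms

**Lemma 4** (Landmarks). *Let $Z=\{z_1,\dots,z_t\}$ have empirical covariance $\widehat C_Z$, and let $f\in\mathcal H$ and $\nu>0$. There is $\alpha\in\mathbb R^t$ with at most $3\operatorname{Tr}(\widehat C_Z(\widehat C_Z+\nu)^{-1})+3$ nonzero entries such that*
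$$\Big\|f-\sum_i\alpha_iK_{z_i}\Big\|^2+\nu\|\alpha\|^2\le6\nu\langle f,(\widehat C_Z+\nu)^{-1}f\rangle.$$

*Proof.* In $\mathcal H\oplus\mathbb R^t$, put $\phi_i=(K_{z_i},\sqrt\nu\,\mathbf e_i)/\sqrt{t\nu}$, $\bar f=(f,0)$ and $T=\sum_i\phi_i\otimes\phi_i$. Draw $S\subseteq\{1,\dots,t\}$ with probability $\det\operatorname{Gram}(\phi_S)/\det(I+T)$. The full Gram matrix is the kernel matrix divided by $t\nu$, plus $I/t$. Therefore
$$\mathbb E|S|=\operatorname{Tr}(T(I+T)^{-1})\le\operatorname{Tr}(\widehat C_Z(\widehat C_Z+\nu)^{-1})+1.$$

We have $\det\operatorname{Gram}(\phi_S,\bar f)=\det\operatorname{Gram}(\phi_S)\operatorname{dist}^2(\bar f,\operatorname{span}\phi_S)$. The sum of these determinants over $S$ is $\det(I+T+\bar f\otimes\bar f)-\det(I+T)$. Hence
$$\begin{aligned}\mathbb E\operatorname{dist}^2(\bar f,\operatorname{span}\phi_S)&=\langle\bar f,(I+T)^{-1}\bar f\rangle\\&=\min_{\alpha\in\mathbb R^t}\Big\{\Big\|f-\sum_i\alpha_iK_{z_i}\Big\|^2+(t+1)\nu\|\alpha\|^2\Big\}\\&\le2\nu\langle f,(\widehat C_Z+\nu)^{-1}f\rangle.\end{aligned}$$
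By Markov's inequality, some $S$ has both its size and its squared distance at most three times their means. Projecting $\bar f$ on $\operatorname{span}\phi_S$ gives $\alpha$. □

On $\mathcal G$, this uses at most $21Q^2\nu^{-\gamma}$ landmarks.

**Lemma 5** (Pilot). *Let $U=\|(C+\lambda)^{-s}f_0\|$. Then $\mathbb E'U^2\lesssim1$ and $\mathbb E'\|\theta\|^2\lesssim m\lambda^{2r-1}$.*

*Proof.* Let $\xi_j=\frac1n\sum_{(x,y)\in D_j}(y-f_\rho(x))K_x$. Given the inputs, $\xi_j$ is centered with covariance at most $\sigma^2\widehat C_j/n$. We have
$$f_0=Pf_\rho+\widehat C_0^{-1}P\xi_0.$$
The rank of $P$ is at most $12Q^2\lambda_0^{-\gamma}$, and $1/n\le4\lambda_0^{2r+\gamma}$. Thus
$$\mathbb E'\|\widehat C_0^{-1}P\xi_0\|^2\lesssim\lambda_0^{-1-\gamma}/n\lesssim\lambda_0^{2s}.$$

By regularity and Löwner–Heinz, the norms $\|(C+\lambda)^{-s}\cdot\|$ and $\|(\widehat C_0+\lambda)^{-s}\cdot\|$ agree within a factor $\sqrt2$. The operator $(\widehat C_0+\lambda)^{-s}$ commutes with $P$ and has norm at most $\lambda_0^{-s}$ on the range of $P$. This gives $\mathbb E'U^2\lesssim1$.

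Also $\|(I-P)f_\rho\|\le(2\lambda_0)^s\sqrt2R$. Hence $\mathbb E'\|\theta\|^2\lesssim\lambda_0^{2s}\le m\lambda^{2r-1}$. □

**Lemma 6** (Broadcast error). *$\mathbb E'\|h_0\|^2\lesssim\nu^{2s}$ and $\mathbb E'\|e\|_\rho^2\lesssim\lambda^{2r}$.*

*Proof.* If $\nu=1$, then $\|h_0\|^2=\|f_0\|^2\le2U^2$. Otherwise, since $\nu\ge\lambda$ and $2s\le1$, the right side in Lemma 4 is at most
$$12\nu\langle f_0,(C+\nu)^{-1}f_0\rangle\le12\nu^{2s}U^2.$$
In particular $\|\alpha\|^2\le12NU^2$ and $\|\alpha\|_1\le4NU$. By Assumption 1, rounding the coefficients and coordinates moves the expansion by $\lesssim N^{-3}(1+U)$ in $\mathcal H$. Here we used that $d\le N$ whenever coordinates are sent. This proves the first claim.

Rounding the weights adds mean squared error at most $k_0^2N^{-10}\lesssim N^{-7}$, because $\mathbb E\|G_l\|_\rho^2\le1$. By (5), it remains to bound $\nu^{2s}\kappa^{1-\gamma}/k_0$.

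If $\kappa=\Lambda^{-1/\gamma}$, use $\nu^{2s}\lesssim\mu^{2s}\log N$ and $k_0\ge\Lambda\log N$. By (4), the bound is $\lesssim\mu^{2s}\Lambda^{-1/\gamma}=\lambda^{2r}$.

If $\kappa=60\log N/n$, use $\nu\le1$, $\kappa^{-\gamma}\le\Lambda\le M_0^2$ and $k_0\ge mM_0\log N$. The bound is $\lesssim M_0/(nm)\lesssim\lambda^{2r}$. □

**Lemma 7** (Distributed error and random features error). *We have $\mathbb E'\|h_j\|^2\lesssim m\lambda^{2r-1}$ for $j\ge1$, and the last two terms in Lemma 1 are $\lesssim\lambda^{2r}$.*

*Proof.* Put $T_j=\widehat C_j+\lambda$ and $e_j=\frac1n\sum_{x\in D_j}e(x)K_x$. The residual label is $\theta(x)-e(x)$ plus noise, so
$$h_j-\theta=-\lambda T_j^{-1}\theta-T_j^{-1}e_j+T_j^{-1}\xi_j.\tag{6}$$
On $\mathcal G$, every $v\in\mathcal H$ satisfies
$$\|T_j^{-1}v\|_\rho^2\le2\|T_j^{-1/2}v\|^2,\qquad\|T_j^{-1}v\|^2\le\lambda^{-1}\|T_j^{-1/2}v\|^2.\tag{7}$$
The three terms of (6) obey
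$$\begin{aligned}\|\lambda T_j^{-1/2}\theta\|^2&\le2\lambda^{1+2s}\|(C+\lambda)^{-s}\theta\|^2\le2\lambda^{2r}(R+U)^2,\\\mathbb E'\|T_j^{-1/2}e_j\|^2&\le\mathbb E'\frac1n\sum_{x\in D_j}e(x)^2\le2\,\mathbb E'\|e\|_\rho^2\lesssim\lambda^{2r},\\\mathbb E'\|T_j^{-1/2}\xi_j\|^2&\le6\sigma^2Q^2M_0/n\lesssim m\lambda^{2r}.\end{aligned}$$
The second line uses that $e$ is independent of $D_j$, which is regular with probability at least $1/2$.

Given the inputs, the terms $T_j^{-1}\xi_j$ are independent and centered. Averaging over $j$ therefore removes the factor $m$. With (7), this bounds the distributed error.

The second inequality in (7) and Lemma 5 give $\mathbb E'\|h_j\|^2\lesssim m\lambda^{2r-1}$. By (5), $\mathbb E'\|H_j-h_j\|_\rho^2\lesssim\lambda\,\mathbb E'\|h_j\|^2\lesssim m\lambda^{2r}$. This bounds the random features error. □

## D Lower Bounds

Assumption 5 holds in this section, and labels have Gaussian noise of variance $\sigma^2$.

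In the first $d'=\lceil d/2\rceil$ coordinates there are at least $\sqrt N+1$ *anchors* $c_0,c_1,\dots$ with pairwise squared distances at least $40\log N$. If $A=N$, take multiples of $\sqrt N$ on one axis. If $d\ge20\log N$, take a code in $\{-2,2\}^{d'}$ of Hamming distance at least $d'/4$ and size at least $e^{d'/8}$, by the Gilbert–Varshamov bound. Points with different anchors have kernel value at most $N^{-20}$.

Since $\mathcal N(t)\le t^{-\gamma}\operatorname{Tr}C^\gamma$, Assumption 3 holds whenever $\operatorname{Tr}C^\gamma\le2$.

### D.1 The cost of an unknown input distribution

For an integer $J\ge3000$, set
$$\ell=2^{26}J,\qquad\tau=\frac{J^{(1-1/\gamma)/2}}{100},\qquad\eta=\frac\tau{\sqrt\ell},\qquad\delta=\frac\tau{\sqrt J}.$$
A *configuration* $\Xi$ consists of a uniformly random orthonormal pair $v,v'\in\mathbb R^\ell$ and independent offsets $b_1,\dots,b_J$. Each $b_j$ is the projection of $\zeta_j\sim N(0,\eta^2I_\ell)$ onto the ball of radius $2\tau$. Chebyshev's inequality gives $\mathbb P(b_j\ne\zeta_j)\le2/(9\ell)\le1/8$.

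Put $z_\varphi=v\cos\varphi+v'\sin\varphi$. Let $\rho_\Xi$ be the law of $z_\varphi+b_j$ for uniform $\varphi$ and $j$. Its support lies in the ball of radius 2. Almost surely the $J$ circles are disjoint, so $\varphi$ is a function of the point.

**Lemma 8** (A fixed function cannot read the angle). *For every measurable $F:\mathbb R^\ell\to\mathbb R$,*
$$\mathbb P_\Xi\Big(\int(F-\cos\varphi)^2\,d\rho_\Xi\le\frac{\delta^2}{512}\Big)\le e^{-J/96}.$$

*Proof.* For $\varphi\in[\pi/4,\pi/2]$, let $T_\varphi$ be the indicator of $\{F>\frac12(\cos\varphi+\cos(\varphi+\delta))\}$. Define
$$Z_\varphi=\frac1J\sum_{j=1}^J\big[T_\varphi(z_\varphi+b_j)-T_\varphi(z_{\varphi+\delta}+b_j)\big],$$
and let $\overline Z$ be the average of $Z_\varphi$ over this interval.

The two cosines differ by at least $\delta/\sqrt2$. So if the first indicator is 0, or the second is 1, then $F$ errs by at least $\delta/4$ at the corresponding point. The interval is one eighth of the circle, so
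$$1-\overline Z\le\frac{256}{\delta^2}\int(F-\cos\varphi)^2\,d\rho_\Xi.$$
It suffices to bound $\mathbb P(\overline Z\ge1/2)$.

Fix $\varphi$ and let $H(z)=\mathbb E\,T_\varphi(z+\zeta_1)$. This function is smooth and does not depend on $\Xi$. Its gradient $\eta^{-2}\mathbb E[T_\varphi(z+\zeta_1)\zeta_1]$ has norm at most $1/\eta$.

Given $v,v'$, the summands of $Z_\varphi$ are i.i.d. in $[-1,1]$. Their mean is within $1/4$ of $H(z_\varphi)-H(z_{\varphi+\delta})$. Hoeffding's lemma gives, for $t>0$,
$$\mathbb Ee^{tZ_\varphi}\le e^{t/4+t^2/(2J)}\,\mathbb Ee^{t(H(z_\varphi)-H(z_{\varphi+\delta}))}.$$

Now write
$$H(z_\varphi)-H(z_{\varphi+\delta})=-\int_\varphi^{\varphi+\delta}\langle\nabla H(z_\omega),\dot z_\omega\rangle\,d\omega.$$
Given $z_\omega$, the velocity $\dot z_\omega$ is uniform on the unit sphere of $z_\omega^\perp$. It therefore satisfies $\mathbb E[e^{\langle y,\dot z_\omega\rangle}\mid z_\omega]\le e^{\|y\|^2/(2(\ell-1))}$ for every $y$. Jensen's inequality in $\omega$ yields
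$$\mathbb Ee^{t(H(z_\varphi)-H(z_{\varphi+\delta}))}\le\exp\Big(\frac{t^2\delta^2}{2\eta^2(\ell-1)}\Big)\le e^{t^2/J}.$$
By Jensen's inequality in $\varphi$ and Markov's inequality, $\mathbb P(\overline Z\ge1/2)\le\exp(-t/4+3t^2/(2J))$. Take $t=J/12$. □

The next lemma shows that a configuration has small capacity and carries a smooth target close to $\cos\varphi$.

**Lemma 9.** *Let $L_\Xi$ be the integral operator of $K$ under $\rho_\Xi$.*

*(a) $\operatorname{Tr}L_\Xi^\gamma\le S$, where $S\ge2$ depends only on $\gamma$.*

*(b) There is a deterministic $\beta\ge1/8$ with $\mathbb E_\Xi\int(L_\Xi\cos\varphi-\beta\cos\varphi)^2\,d\rho_\Xi\le4\eta^2$.*

*Proof.* (a) Split $x=(x_\parallel,x_\perp)$ along the plane of $v,v'$. On the support, $\|x_\parallel\|\le2$, and $x_\perp$ takes at most $J$ values, each of norm at most $2\tau$. We have
$$K(x,x')=\sum_{\alpha\in\mathbb N_0^2}\psi_\alpha(x_\parallel)\psi_\alpha(x'_\parallel)\big[K_0(x_\perp,x'_\perp)+K_1(x_\perp,x'_\perp)\big],$$
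where
$$\psi_\alpha(y)=\frac{e^{-\|y\|^2/2}y^\alpha}{\sqrt{\alpha!}},\qquad K_0(y,y')=e^{-(\|y\|^2+\|y'\|^2)/2},\qquad K_1=K_0\cdot(e^{\langle y,y'\rangle}-1).$$
All these terms are positive semidefinite kernels. On the support, $\psi_\alpha^2\le E_\alpha:=4^{|\alpha|}/\alpha!$ and $K_1(y,y)\le4\tau^2$.

For each $\alpha$, the operator involving $K_0$ has rank one and trace at most $E_\alpha$. The operator involving $K_1$ has rank at most $J$ and trace at most $4\tau^2E_\alpha$. By McCarthy's inequality and concavity,
$$\operatorname{Tr}L_\Xi^\gamma\le\sum_\alpha E_\alpha^\gamma\big(1+J^{1-\gamma}(4\tau^2)^\gamma\big)\le2\sum_\alpha E_\alpha^\gamma=:S<\infty.$$

(b) Fix $v,v',\varphi,j$. The value of $L_\Xi\cos\varphi$ at $z_\varphi+b_j$ is
$$Y=\frac1J\sum_{j'}\mathbb E_{\varphi'}\big[K(z_\varphi+b_j,z_{\varphi'}+b_{j'})\cos\varphi'\big].$$
The kernel is 1-Lipschitz in each argument, so $Y$ is 2-Lipschitz in $(\zeta_1,\dots,\zeta_J)$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le4\eta^2$.

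The law of $b_j-b_{j'}$ is rotation invariant. The expected kernel is therefore an even function of $\varphi-\varphi'$, and $\mathbb EY=\beta\cos\varphi$ with $\beta$ independent of $v,v',j$. Setting $\varphi=0$ and removing the offsets gives
$$\beta\ge\mathbb E_{\varphi'}[e^{\cos\varphi'-1}\cos\varphi']-4\tau\ge\frac1{2e}-\frac1{25}\ge\frac18.\qquad□$$

**Lemma 10.** *Let $u\ge1$ and $J\ge3000$ be integers with*
$$Su\le M_0,\qquad J\le M_0^{2r},\qquad2^{26}J\le\lfloor d/2\rfloor,\qquad u\ge(20\widetilde N)^\gamma.$$
*Every protocol with $B\le uJ/1000$ has worst-case risk $\gtrsim u^{-2r/\gamma}J^{-1/\gamma}$ on $\mathcal P$, even if the machines know $\rho$.*

*Proof.* **The instance.** Let $p=(Su)^{-1/\gamma}$. Then $p\ge\lambda\ge1/N$ and $up\le1/2$. Draw independent configurations $\Xi_1,\dots,\Xi_u$, using $\ell$ of the coordinates not occupied by the anchors. Let $\rho_X$ give mass $p$ to each *cluster* $\{c_i\}\times\mathbb R^\ell$, with conditional law $\rho_{\Xi_i}$. Put the remaining mass at $(c_0,0)$. McCarthy's inequality and Lemma 9(a) give
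$$\operatorname{Tr}C^\gamma\le1+up^\gamma S=2.$$

Let $\chi=\cos\varphi$ on the clusters and $\chi=0$ at $(c_0,0)$. Set
$$a=\frac{Rp^r}{2\sqrt{up}},\qquad f_\rho=\frac ap\,L\chi.$$
We have $\|\chi\|_\rho\le\sqrt{up}$ and $\|L\chi\|_\rho\le p\sqrt{up}+upN^{-20}\le2p\sqrt{up}$. By Hölder's inequality in the eigenbasis of $L$,
$$\frac ap\|L^{1-r}\chi\|_\rho\le\frac ap\|\chi\|_\rho^r\|L\chi\|_\rho^{1-r}\le R.$$
Thus $\rho\in\mathcal P$ almost surely.

**The target is close to $a\beta\chi$.** Clusters with other anchors contribute at most $uN^{-20}$ to $L\chi/p$ at any point. Since $p\ge1/N$ and $\eta^2\gtrsim J^{-1/\gamma}\ge1/N$, Lemma 9(b) gives
$$\mathbb E\|f_\rho-a\beta\chi\|_\rho^2\le a^2(8up\eta^2+2u^2N^{-40})\le10a^2up\eta^2.$$
As $\eta^2=2^{-26}\delta^2$, with probability at least $0.9$ we have
$$\|f_\rho-a\beta\chi\|_\rho^2\le2^{-19}a^2up\delta^2.\tag{8}$$

**Every possible output is far from $a\beta\chi$.** Let $\mathcal U$ be the set of clusters that contain no pool point. Since $\widetilde Np\le1/20$, Markov's inequality gives $|\mathcal U|\ge u/2$ with probability at least $0.9$.

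Condition on the seed and the pool. The cluster masses do not depend on the configurations, so the configurations in $\mathcal U$ are still independent with their original law. The center now has a fixed list of at most $2^B$ possible outputs.

Say that $F$ *fits* cluster $i$ if $F(c_i,\cdot)/(a\beta)$ satisfies the event of Lemma 8 for $\Xi_i$. The probability that some function on the list fits at least $u/4$ clusters of $\mathcal U$ is at most
$$2^B\,2^u\,e^{-uJ/384}\le e^{-uJ/1000}\le0.1.$$
So with probability at least $0.8$, every function on the list fails to fit at least $u/4$ clusters. In that case
$$\|F-a\beta\chi\|_\rho^2\ge\frac{up}4\cdot\frac{a^2\beta^2\delta^2}{512}\ge2^{-17}a^2up\delta^2.\tag{9}$$

By (8), (9) and the triangle inequality, with probability at least $0.7$,
$$\|F-f_\rho\|_\rho^2\ge2^{-19}a^2up\delta^2=2^{-21}R^2p^{2r}\delta^2\gtrsim u^{-2r/\gamma}J^{-1/\gamma}.$$
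The worst-case risk is at least the risk averaged over the configurations. □

### D.2 The cost of label noise

**Lemma 11.** *Under (2), a protocol with worst-case risk at most $C_0\lambda^{2r}$ on $\mathcal P$ has $B\gtrsim mM_0$, whatever unlabeled data are available. The constants may depend on $C_0$.*

*Proof.* Let $q=\lfloor\epsilon M_0\rfloor$ and $p=q^{-1/\gamma}/2$. Choose the constant $\epsilon\in(0,1)$ so small that
$$p\ge\lambda,\qquad R^2(p/2)^{2r}\ge4\pi^2C_0\lambda^{2r}.\tag{10}$$
Put mass $p$ at each of $(c_1,0),\dots,(c_q,0)$ and the rest at $(c_0,0)$. Then $\operatorname{Tr}C^\gamma\le2$ and $L\succeq(p-N^{-20})I\succeq(p/2)I$.

Let $f_\rho$ equal $\vartheta_i$ at $(c_i,0)$ for $i\ge1$, and $0$ at $(c_0,0)$. Assumption 4 holds for all $\vartheta\in[-a,a]^q$, where $a=R(p/2)^r/\sqrt{pq}$.

By (2) and Chernoff's bound, with probability at least $1/2$ no machine has more than $3pN/m$ labeled samples at any one of $c_1,\dots,c_q$. Condition on the seed and on all inputs, labeled or not, within this event. The score $S_j$ of machine $j$ is then a centered Gaussian vector with covariance at most $vI$, where $v=3pN/(m\sigma^2)$.

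The score of the transcript $\Pi$ is $\sum_j\mathbb E[S_j\mid\Pi]$. Each event $\{\Pi=t\}$ is a product $A_1\times\dots\times A_m$ of events of the separate machines. Hence the $S_j$ are independent given $\Pi$, and for $i\ne j$,
$$\mathbb E\big\langle\mathbb E[S_i\mid\Pi],\mathbb E[S_j\mid\Pi]\big\rangle=\mathbb E\langle S_i,S_j\rangle=0.$$

For every $y$, Jensen's inequality gives $\langle y,\mathbb E[S_j\mid A_j]\rangle\le v\|y\|^2/2+\log(1/\mathbb P(A_j))$. Optimizing in $y$,
$$\|\mathbb E[S_j\mid A_j]\|^2\le2v\log(1/\mathbb P(A_j)).$$
Sum over $j$ and average over transcripts. The trace of the Fisher information of $\Pi$ is at most $2v$ times the entropy of $\Pi$, and hence at most $2vB$.

Apply the van Trees inequality to the estimator $(F(c_i,0))_{1\le i\le q}$. This gives
$$C_0\lambda^{2r}\ge\frac12\cdot\frac{pq^2}{2vB+q\pi^2/a^2}=\frac12\Big(\frac{6NB}{m\sigma^2q^2}+\frac{\pi^2}{R^2(p/2)^{2r}}\Big)^{-1}.$$
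By (10) and $N\lambda^{2r}=M_0$, we obtain $B\ge m\sigma^2q^2/(24C_0M_0)\gtrsim mM_0$. □

Bounding the same trace by $mqv$, which bounds its value for the full data, shows that the rate $\lambda^{2r}$ itself cannot be improved on $\mathcal P$.

## E Proofs of Main Results

**Proof of Theorem 3, upper bound.** There are $\lesssim\mu^{-\gamma}=M_0\Delta^{-1/(2r)}$ landmarks. Each costs $\mathcal O(d\log N)$ bits if $\Delta=d$, and $\mathcal O(\log N)$ bits otherwise. Their total cost is $\lesssim\Lambda\log N$. The $k_0+mk$ weights cost $\mathcal O(\log N)$ bits each. Thus
$$B\lesssim(\Lambda+mM_0)\log^2N.$$

Lemmas 1 and 5–7 concern the run without the cap $N^5$ on magnitudes. They give $\mathbb E'\|\overline F-f_\rho\|_\rho^2\lesssim\lambda^{2r}$. Rounding in Round 2 adds mean squared error at most $k^2N^{-10}$.

By Lemma 3 and the bounds on $\alpha$, $h_0$ and $h_j$, the sum of squares of all coefficients and weights has $\mathbb E'$-expectation $\lesssim N^2$. The cap is therefore reached with conditional probability $\lesssim N^{-8}$. On $\mathcal G$, the actual run agrees with the uncapped run unless this happens.

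Clipping never increases the error and keeps it at most $4R^2$. The risk is therefore $\lesssim\lambda^{2r}+N^{-2}\lesssim\lambda^{2r}$. □

**Proof of Theorem 3, lower bound.** Lemma 11 gives $B\gtrsim mM_0$. This proves the claim when $\Delta$ is below any fixed constant $\Delta_0$.

For $\Delta\ge\Delta_0>1$, take
$$u=\lceil20M_0\Delta^{-1/(2r)}\rceil,\qquad J=\lfloor\epsilon\Delta\rfloor,$$
where $\epsilon\le2^{-28}$ is fixed below. By (3), $M_0\Delta^{-1/(2r)}\ge(\widetilde N+1)^\gamma\ge1$. Hence
$$(20\widetilde N)^\gamma\le u\le21M_0\Delta^{-1/(2r)}.$$
Also $\Delta\le\min\{d,M_0^{2r}\}$. If $\Delta_0$ is large in terms of $\epsilon$ and $S$, all hypotheses of Lemma 10 hold and $J\ge\epsilon\Delta/2$.

A protocol with $B\le uJ/1000$ then has worst-case risk
$$\gtrsim u^{-2r/\gamma}J^{-1/\gamma}\gtrsim\epsilon^{-1/\gamma}\lambda^{2r},$$
with a constant independent of $\epsilon$. Choose $\epsilon$ so that this exceeds $C_0\lambda^{2r}$. It follows that $B>uJ/1000\ge\epsilon\Lambda/100$. Together with Lemma 11, this gives $B\gtrsim mM_0+\Lambda$. Both lemmas allow arbitrary private unlabeled data. □

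**Proofs of Theorems 1 and 2.** Take $\widetilde N=0$ in Theorem 3, so that $\Delta=\min\{d,M_0^{2r}\}$. □

**Proof of Corollary 1.** A learner whose output is stored in $B$ bits is a $B$-bit protocol with $m=1$. Conversely, the transcript of such a protocol is a $B$-bit description of its output. Condition (2) holds for $m=1$ and large $N$, so Theorems 1 and 2 apply. □
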